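\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{A hidden second dimension in a reversible Ising chain --\\ rare fluctuations and forecasts in the Q2R model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-dimensional Q2R automaton, started from independent spins with positive magnetisation, appears to reach equilibrium while its initial order moves into correlations of growing length. We ask what this hidden order does when the system is observed once, imperfectly, at a late time $t$. The answer is given by a two-dimensional Ising model on a cylinder of circumference proportional to $t$. If the magnetisation per site is found to be at least $m>0$, the conditioned evolution has a phase transition at an explicit value $m_c$, in the limit of infinite size followed by $t\to\infty$. Away from echoes at the first multiples of $t$, the magnetisation vanishes for $m\le m_c$. For $m>m_c$ it equals the square of the Onsager--Yang magnetisation, both before $t$ and for an exponentially long time afterwards. If instead every spin is read with an independent error of probability $\epsilon$, we obtain a random-bond Ising model on the Nishimori line. For small $\epsilon$, single spins can be forecast with a fixed advantage over guessing for a time exponential in $t$, which is impossible in equilibrium, and we find the exponent as $\epsilon\to0$. For large $\epsilon$ the advantage vanishes away from the echoes. The two explicit conditions on $\epsilon$ leave a gap.
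\end{abstract}

\section{Introduction}

A reversible system cannot forget its initial state. The usual account of why it still approaches equilibrium is that the memory moves into correlations so delicate that no realistic observation is affected by them. There are few models in which this account can be tested exactly.

One of them is the Q2R automaton \cite{Vichniac} in one dimension, solved by Lindgren and Olbrich \cite{LO} for a magnetised Bernoulli initial state. They show that the magnetisation decays exponentially and that entropy estimates from finite blocks tend to the equilibrium value. The missing entropy is found, at time $t$, in correlations over blocks of length about $2t$.

In this paper we let an observer look at this system once, at a late time $t$, and only imperfectly. Do the hidden correlations affect what the observer should conclude about other times? If a rare fluctuation of the magnetisation is seen, how did it arise, and how long will it last? If the configuration is read with some errors, how far ahead can it be forecast?

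We find that the initial time and the observation time together define a square lattice wrapped on a cylinder. Half of the edges are the spins at time $0$, and the other half are the spins at time $t$. A spin at any third time is a product of two vertex variables of the same lattice. Long memory of the chain is therefore long-range order in two dimensions. This has three consequences. (i) The variance of the total magnetisation tends to its equilibrium value, but the fourth cumulant does not. (ii) A positive fluctuation below a critical size is short-lived, whereas a larger one implies that the system never relaxed and will not relax for an exponentially long time. (iii) A slightly noisy snapshot gives a forecast horizon that grows exponentially with the age of the system, while a sufficiently noisy one does not.

The closest earlier work is static. In \cite{Turban}, Turban maps an Ising chain with $n$-spin interactions in a field to a helical two-dimensional model and obtains Onsager's free energy as $n\to\infty$. Our change of variables is of the same kind, and the limit in Proposition~\ref{prop:Lambda} is an adaptation of his result. What the dynamics adds is that one set of variables describes all times at once. This leads to (ii) and (iii), which are our main results.

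In \cite{WPG}, large deviations of time-integrated observables are computed for the same local rule, there called rule 150, with stochastic boundaries. Our observation is instantaneous, and our dynamics has no noise. For stochastic dynamics it is known that conditioning on the final state can induce a phase transition \cite{EFHR}, and that filtering from observations at all times can have one \cite{RvH}. The link between decoding and the Nishimori line \cite{Nishimori}, with the associated contour argument, is familiar from the toric code \cite{DKLP} and from synchronisation on grids \cite{AMMSS}.

Section~\ref{sec:model} introduces the model and the cylinder. Section~\ref{sec:magn} treats an observation of the magnetisation, and section~\ref{sec:snap} a noisy snapshot. In section~\ref{sec:disc} we discuss the results and what they leave open.

\section{Q2R -- a chain with a hidden cylinder}
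\label{sec:model}

The spins are $s_i(u)=\pm1$, with $i\in\Z$ and time $u=0,1,2,\dots$ In the step from $u$ to $u+1$, a spin with $i+u$ even is flipped if this conserves the Ising energy, so that
\begin{equation}
s_i(u+1)=s_{i-1}(u)\,s_i(u)\,s_{i+1}(u)\;, \label{rule}
\end{equation}
and the other spins are unchanged. The initial spins $\xi_i=s_i(0)$ are independent and equal to $-1$ with probability $p$, where $0<p<1/2$. We write
\begin{equation}
\theta=1-2p=\tanh K\;.
\end{equation}
The equilibrium state with the same energy is the zero-field Ising chain with neighbour correlation $\theta^2$. The letter $t\ge2$ is reserved for the time of observation.

Let $\sigma_0$ be an independent fair sign, and define $\sigma_j$ for $j\in\Z$ by $\xi_j=\sigma_j\sigma_{j+1}$. For a pair $e=\{a,b\}$ we write $\sigma_e=\sigma_a\sigma_b$, and similarly for other vertex variables. Let
\begin{equation}
E_u=\big\{\{a,b\}: a\text{ odd},\ b=a+2u\pm1\big\}\;.
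\end{equation}
Let $G_t$ be the graph on $\Z$ with the edges $E_0$, said to be of type 0, and the edges $E_t$, said to be of type 1.

We compare $G_t$ with the diagonal square lattice $\LL=\{(x,y)\in\Z^2:x+y\text{ even}\}$. Its edges join $(x,y)$ to $(x\pm1,y+1)$, and have type 0 for even $y$ and type 1 for odd $y$. The graph distance in $\LL$ is the maximum norm. Translations by $(2,0)$ and $(0,2)$ and the maps $(x,y)\mapsto(-x,y)$ and $(x,y)\mapsto(x+1,1-y)$ preserve the types. Under these symmetries all vertices are equivalent, and so are all edges of a given type.

\begin{proposition}\label{prop:cyl}
\textup{(a)} For all $u\ge0$ we have $s_i(u)=\sigma_a\sigma_b$, where $\{a,b\}$ is the unique pair in $E_u$ with $a+b=2i+1$.

\textup{(b)} The graph $G_t$, with its edge types, is $\LL$ modulo the translation $(2t,-2)$. In particular, its balls of radius less than $t$ are balls of $\LL$.

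\textup{(c)} The two points of a pair in $E_u$ are at distance at least $2D_t(u)-1$ in $G_t$, where
\begin{equation}
D_t(u)=\min_{k\in\Z}\ \max\big(|u-kt|,|k|\big)\;.
\end{equation}
\end{proposition}

\begin{proof}
Part (a) says that $s_i(u)=\sigma_{i-u}\sigma_{i+u+1}$ for odd $i+u$, and $s_i(u)=\sigma_{i-u+1}\sigma_{i+u}$ for even $i+u$. This is the additive solution of \cite{LO} in new variables. It holds for $u=0$. A spin that is not updated keeps its pair, and for an updated spin Eq.~(\ref{rule}) gives
\[
(\sigma_{i-u-1}\sigma_{i+u})(\sigma_{i-u+1}\sigma_{i+u})(\sigma_{i-u+1}\sigma_{i+u+2})=\sigma_{i-u-1}\sigma_{i+u+2}\;,
\]
which completes the induction.

For (b), consider $\pi(x,y)=x+2t\lfloor y/2\rfloor$. It maps the four edges at each vertex of $\LL$ to the four edges at its image, preserving types. Its fibres are the orbits of $(2t,-2)$.

For (c), a lift $(x,y)$ of the odd point $a$ has $y$ odd. The lifts of $b=a+2u\pm1$ are then $(x+2(u-kt)\pm1,\ y+2k-1)$ with $k\in\Z$.
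\end{proof}

The condition $D_t(u)\to\infty$ says that $u$ stays away from each fixed multiple of $t$. It holds, for example, if $u=\lfloor\alpha t\rfloor$ with $\alpha$ not an integer, or if $u/t\to\infty$.

The map $\pi$ is a bijection from the rectangle $0\le x<2t$, $0\le y<2n$ of $\LL$ onto the interval $[0,2tn)$. The restriction of $G_t$ to this interval is thus the rectangle with $O(n+t)$ edges added. We refer to the removal of these edges as \emph{cutting the cylinder}.

The dual of $G_t$, drawn on the cylinder, is $\LL+(1,0)$ modulo the same translation. We identify each dual edge with the edge it crosses. The dual is then isomorphic to $G_t$, types included.

\begin{lemma}\label{lem:cycles}
\textup{(a)} Let $\nu:\Z\to\{\pm1\}$ have $\nu_a\ne\nu_b$, and $\nu_e=-1$ for only finitely many edges of $G_t$. Then these edges contain a simple dual cycle that separates $a$ from $b$.

\textup{(b)} Such a cycle either winds around the cylinder, in which case each lift of one turn has its ends at distance at least $2t$, or it lifts to a planar cycle surrounding a lift of $a$ or of $b$.

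\textup{(c)} Give the two types of edges weights $w_0,w_1>0$, multiplied along walks. The total weight $W_\ell$ of non-backtracking walks of length $\ell$ from a vertex of $G_t$, or of its dual, is independent of $t$ and satisfies $W_\ell\le A\rho^\ell$. Here $A=A(w_0,w_1)$ and
\begin{equation}
\rho=\rho(w_0,w_1)=\tfrac12\Big(w_0+w_1+\sqrt{(w_0-w_1)^2+16w_0w_1}\Big)\;. \label{rho}
\end{equation}
\end{lemma}

\begin{proof}
The edges with $\nu_e=-1$ have even degree at every dual vertex, so they split into simple dual cycles. Each cycle divides the cylinder in two. A path from $a$ to $b$ crosses their union an odd number of times, and hence crosses one of them an odd number of times. This proves (a). A cycle that does not wind bounds a disc, which must contain $a$ or $b$, and (b) follows. Finally, every vertex has two edges of each type. The walks are therefore counted by powers of $\left(\begin{smallmatrix}w_0&2w_1\\2w_0&w_1\end{smallmatrix}\right)$, whose largest eigenvalue is $\rho$.
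\end{proof}

\section{Analysis of an observed magnetisation}
\label{sec:magn}

Let $M_N(u)=\sum_{i=0}^{N-1}s_i(u)$. The law of $\xi_j$ is $e^{K\xi_j}/2\cosh K$. By Proposition~\ref{prop:cyl}, weighting the initial states by $e^{\lambda M_N(t)}$ therefore gives, as $N\to\infty$, the Ising model on $G_t$ with coupling $K$ on type 0 and $\lambda$ on type 1. For fixed $t$ this is a chain of finite range, so it has a unique Gibbs state and an analytic pressure. We use the constants
\begin{equation}
\lambda_c=-\tfrac12\log\theta\;,\qquad C=\cosh2\lambda_c\;,\qquad S=\sinh2\lambda_c=\frac1{\sinh2K}\;,\qquad \chi=\frac CS=\frac{1+\theta^2}{1-\theta^2}\;.
\end{equation}

\subsection{Some properties of the planar model}

For the ordinary square lattice with horizontal coupling $K$ and vertical coupling $\lambda>0$, the pressure and the spontaneous magnetisation are \cite{Onsager,Yang,MW}
\begin{align}
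f&=\log(2\cosh K)-\lambda_c+\frac1{2\pi}\int_0^\pi\gamma\,d\omega\;,\qquad \cosh\gamma=C\cosh2\lambda-S\sinh2\lambda\cos\omega\;, \label{onsager}\\
m^*(\lambda)&=\big(1-S^2/\sinh^22\lambda\big)^{1/8}\ \text{ for }\lambda>\lambda_c\;,\qquad m^*(\lambda)=0\ \text{ for }\lambda\le\lambda_c\;. \label{yang}
\end{align}
In $\LL$ the two couplings are arranged differently, in alternating zigzag rows. The next lemma shows that this does not matter. Its first step is a special case of the commutation of diagonal transfer matrices \cite{Baxter}. Here and below we use the Griffiths inequalities and standard properties of the random-cluster representation \cite{Grimmett}.

\begin{lemma}\label{lem:planar}
The Ising model on $\LL$ with couplings $K,\lambda>0$ has pressure $f$ and spontaneous magnetisation $m^*(\lambda)$. Its free and wired random-cluster measures coincide.
\end{lemma}

\begin{proof}
Make $\LL$ periodic in $y$ with period $2n$. The transfer matrix from an even column to the next column is
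\[
V(\tau,\tau')=\exp\sum_{j\in\Z/n\Z}(K\tau_j+\lambda\tau_{j+1})\tau'_j\;,
\]
and from an odd column it is $V^T$. Using $V$ at every step gives the ordinary lattice instead. With $n_j=\tau_j+\tau''_j\in\{0,\pm2\}$,
\[
VV^T(\tau,\tau'')=\prod_j2\cosh(Kn_j+\lambda n_{j+1})\;,\qquad V^TV(\tau,\tau'')=\prod_j2\cosh(\lambda n_j+Kn_{j+1})\;.
\]
The factors differ only where exactly one of $n_j,n_{j+1}$ vanishes, and there $\cosh2K$ and $\cosh2\lambda$ are exchanged. The two kinds of such places are equally many on a ring, so $VV^T=V^TV$. Hence $V$ and $V^T$ have the same Perron vector. The two periodic models thus have the same pressure and the same law of a column. Letting $n\to\infty$ gives the pressure of $\LL$.

The derivatives of $\gamma$ with respect to $\lambda$ and $\lambda_c$ are bounded by 2 and are continuous for $0<\omega<\pi$. So $f$ is differentiable in both couplings. By convexity, every edge has the same correlation in the free and plus states, on either lattice. The free and wired random-cluster measures are then ordered and have equal edge marginals, so they coincide.

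The correlations of the periodic models lie between the free and plus correlations of large balls. They therefore converge to those of the plus states as $n\to\infty$. Thus the plus states of the two lattices have the same two-point function along a column. At large separation this tends to the square of the spontaneous magnetisation.
\end{proof}

\subsection{Fluctuations at the time of observation}

The large deviations of $M_N(t)/N$, and its cumulants per site, are determined by
\begin{equation}
\Lambda_t(\lambda)=\lim_{N\to\infty}\frac1N\log\E\,e^{\lambda M_N(t)}\;.
\end{equation}
In equilibrium the $2\times2$ transfer matrix gives the analytic function $\operatorname{arcosh}(C\cosh\lambda)-2\lambda_c$, with second cumulant $\chi$ and fourth cumulant $\chi-3\chi^3$.

\begin{proposition}\label{prop:Lambda}
For all real $\lambda$, as $t\to\infty$,
\begin{equation}
\Lambda_t(\lambda)\to\Lambda(\lambda)=-\lambda_c+\frac1{2\pi}\int_0^\pi\gamma\,d\omega\;. \label{Lambda}
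\end{equation}
On $[0,\infty)$ the derivative $\Lambda'$ is continuous and increases strictly from $0$ towards $1$, with
\begin{equation}
m_c:=\Lambda'(\lambda_c)=\frac{2\chi}\pi\arcsin\frac1\chi\;. \label{mc}
\end{equation}
The second and fourth cumulants per site tend to $\chi$ and $3\chi^3-5\chi$, respectively.
\end{proposition}

\begin{proof}
Up to a factor $e^{O(t)}$, the expectation $\E\,e^{\lambda M_N(t)}$ is $(2\cosh K)^{-N}$ times the partition function of $G_t$ restricted to $[0,N)$. Cutting the cylinder changes the pressure by $O(1/t)$. On the resulting rectangle, the sign of $\lambda$ can be reversed by multiplying the spins by $(-1)^{\lfloor y/2\rfloor}$. Lemma~\ref{lem:planar} now gives Eq.~(\ref{Lambda}).

Put $g=\cosh\gamma$. Then $\partial_\lambda^2g=4g$ and $4(g^2-1)-(\partial_\lambda g)^2=4S^2\sin^2\omega$. It follows that, for $|\lambda|\neq\lambda_c$,
\begin{equation}
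\Lambda''(\lambda)=\frac{2S^2}\pi\int_0^\pi\frac{g\sin^2\omega}{(g^2-1)^{3/2}}\,d\omega>0\;. \label{second}
\end{equation}
The function $\Lambda$ is even and continuously differentiable, and $\partial_\lambda\gamma\to2$ as $\lambda\to\infty$. This gives the range of $\Lambda'$. At $\lambda_c$ we have $\partial_\lambda\gamma=2C\sin(\omega/2)/\sqrt{1+S^2\sin^2(\omega/2)}$, and integration gives Eq.~(\ref{mc}). At $\lambda=0$, where $g=C$ and $\partial_\lambda g=-2S\cos\omega$, Eq.~(\ref{second}) and its second derivative give
\[
\Lambda''(0)=\chi\;,\qquad \Lambda''''(0)=(5C-2C^3)/S^3=3\chi^3-5\chi\;.
\]

It remains to show that the derivatives at $0$ converge. The high-temperature expansion is a gas of vertex-disjoint connected even subgraphs $P$, with weights $w(P)$ given by factors $\theta$ and $\tanh\lambda$ for the two types of edges. Each $P$ can be traced, from any of its vertices, by a non-backtracking walk. It contains an edge of type 1, since $E_0$ has no cycles, and it has at least as many edges as vertices. Fix $\alpha>0$ with $\theta e^\alpha<1$. By Lemma~\ref{lem:cycles}(c) and dominated convergence, $\sum_{P\ni v}|w(P)|e^{\alpha|P|}\le\alpha$ for all vertices $v$ and all $\lambda$ in a complex disc about $0$ that does not depend on $t$. Here $|P|$ counts vertices. Under this condition the logarithm of the partition function of the gas is analytic and at most $\alpha$ per vertex in modulus \cite{KP}. Vitali's theorem completes the proof.
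\end{proof}

The fourth cumulant thus exceeds its equilibrium value by $6\chi(\chi^2-1)$ in the limit. For $p=0.2$ it tends to $18.16\ldots$, while the equilibrium value is $-26.66\ldots$

\subsection{Time evolution of the conditioned magnetisation}

\begin{proposition}\label{prop:history}
Let $0<m<1$, and let $\lambda>0$ solve $\Lambda'(\lambda)=m$. For all large $t$ and every $u\ge0$, conditionally on $M_N(t)\ge mN$, the magnetisation $M_N(u)/N$ converges in probability as $N\to\infty$ to a number $m(u|t)$. Now let $t\to\infty$, with $u$ depending on $t$ in such a way that $D_t(u)\to\infty$.

\textup{(a)} If $m\le m_c$, then $m(u|t)\to0$.

\textup{(b)} If $m>m_c$, there is $c=c(p,m)>0$ such that, provided $u\le e^{ct}$,
\begin{equation}
m(u|t)\to\left(1-\frac{S^2}{\sinh^22\lambda}\right)^{1/4}>0\;. \label{plateau}
\end{equation}
\end{proposition}

\begin{proof}
We first replace the conditioning by a weight. By convexity $\Lambda_t'\to\Lambda'$. So for large $t$ there is $\lambda_t>0$ with $\Lambda'_t(\lambda_t)=m$, and $\lambda_t\to\lambda$. The G\"artner--Ellis theorem gives
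\[
\Prob\big(M_N(t)\ge mN\big)=\exp\big(N(\Lambda_t(\lambda_t)-\lambda_tm)+o(N)\big)\;.
\]
The function $\Phi(x)=\lim N^{-1}\log\E\exp(\lambda_tM_N(t)+xM_N(u))$ is the pressure of a chain of finite range, and hence is analytic. For $x,\delta>0$, Chernoff's bound shows that the event
\[
M_N(t)\ge mN\;,\qquad \pm\big(M_N(u)/N-\Phi'(0)\big)\ge\delta
\]
has probability at most $\exp\big(N(\Phi(\pm x)\mp x\Phi'(0)-x\delta-\lambda_tm)+o(N)\big)$. For small $x$ this is exponentially smaller than the previous probability. Thus $m(u|t)=\Phi'(0)$. This is the average of $\langle\sigma_a\sigma_b\rangle$ over the pairs in $E_u$, in the Gibbs state on $G_t$ with couplings $K,\lambda_t$. We must show that these correlations tend to $m^*(\lambda)^2$.

For fixed $r$, the balls of radius $r$ around $a$ and $b$ are eventually disjoint balls of $\LL$, by Proposition~\ref{prop:cyl}. Setting their boundary spins to $+1$ increases the correlation. Letting $t\to\infty$ and then $r\to\infty$ gives
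\begin{equation}
\limsup\,\langle\sigma_a\sigma_b\rangle\le m^*(\lambda)^2\;. \label{upper}
\end{equation}
Since the correlation is non-negative, this proves (a).

Suppose now that $\lambda>\lambda_c$. Let $\phi$ be the free random-cluster measure on $G_t$, so that $\langle\sigma_a\sigma_b\rangle=\phi(a\leftrightarrow b)$. The closed edges form a random-cluster model on the dual graph, each coupling $J$ being replaced by $J^*$ with $\sinh2J\sinh2J^*=1$. Eventually $\lambda_t\ge(\lambda+\lambda_c)/2$. By Lemma~\ref{lem:planar} the dual couplings are then bounded by fixed values that are strictly subcritical on $\LL$. For a strictly subcritical random-cluster model with cluster weight at least 1 on a transitive weighted graph, the centre of a wired ball of radius $n$ is joined to its boundary with probability at most $e^{-c_0n}$, for some $c_0>0$ \cite[Theorem 1.2]{DRT}. Comparison of boundary conditions gives
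\begin{equation}
\phi\big(\text{a given dual vertex is joined by closed edges to distance }n\big)\le e^{-c_0n}\quad\text{for }n<t\;. \label{dual}
\end{equation}

All clusters of $\phi$ are finite, because $G_t$ has finite range and each edge has a conditional probability of being closed that is bounded below. If $a$ and $b$ are not connected, Lemma~\ref{lem:cycles}(a) applied to the cluster of $a$ gives a dual cycle of closed edges that separates them. By Lemma~\ref{lem:cycles}(b) there are three cases, for fixed $r<t$.

First, the cycle may wind, or have a lift of diameter at least $t$. It crosses one of the at most $2u+1$ edges of type 0 between $a$ and $b$, and from there it reaches distance $\lfloor t/2\rfloor$. Second, it may surround $a$ or $b$ and have diameter $\ell$ with $r\le\ell<t$. Then a dual vertex within distance $\ell$ of $a$ or $b$ is joined to distance $\lfloor\ell/2\rfloor$. Third, it may surround $a$ or $b$ and have diameter less than $r$. Then the cluster of that vertex does not reach distance $r$.

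Let $R_a$ be the event that the cluster of $a$ reaches distance $r$. The FKG inequality and Eq.~(\ref{dual}) give
\[
\phi(a\leftrightarrow b)\ge\phi(R_a)\phi(R_b)-(2u+1)e^{-c_0\lfloor t/2\rfloor}-2\sum_{\ell\ge r}(2\ell+1)^2e^{-c_0\lfloor\ell/2\rfloor}\;.
\]
On any fixed ball, $\phi$ dominates the free measure of that ball. Since the free and wired measures on $\LL$ coincide, $\liminf\phi(R_a)\ge m^*(\lambda)$, and likewise for $b$. Take $c=c_0/4$, and let $t\to\infty$ and then $r\to\infty$. Together with Eq.~(\ref{upper}) this proves (b).
\end{proof}

For $p=0.2$ the threshold is $m_c=0.6628\ldots$ The restriction on $u$ is needed. If $u=kt+j$ with $k$ and $j$ fixed, then $a$ and $b$ stay at a bounded distance, and $m(u|t)$ stays bounded away from zero by the Griffiths inequalities. Every positive fluctuation therefore has echoes at the times $2t,3t,\dots$

\section{Forecasts from a noisy snapshot}
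\label{sec:snap}

The observer now reads the whole configuration at time $t$ and obtains $Y_i=s_i(t)\zeta_i$. The errors $\zeta_i$ are independent of each other and of $\xi$, and equal $-1$ with probability $\epsilon$, where $0<\epsilon<1/2$. The observer knows $p$, $\epsilon$ and $t$. The best guess of $s_i(u)$ is correct with probability $(1+\kappa)/2$, where
\begin{equation}
\kappa=\kappa_t(i,u)=\E\,\big|\E[s_i(u)\mid Y]\big|
\end{equation}
will be called the skill. We put
\begin{equation}
K_0=K\;,\qquad \tanh K_1=1-2\epsilon\;,\qquad z_0=2\sqrt{p(1-p)}\;,\qquad z_1=2\sqrt{\epsilon(1-\epsilon)}\;,
\end{equation}
and write $K_e,z_e$ for the values belonging to the type of $e$. By Proposition~\ref{prop:cyl} we may index $\xi$ by $E_0$, and $Y$ and $\zeta$ by $E_t$.

For comparison, suppose that the state at time $t$ were the equilibrium chain, with coupling $\beta$ given by $\tanh\beta=\theta^2$. The spin $s_i(t+n)$ is a product of at least $2n-1$ consecutive spins at time $t$. Choose $n$ of these, no two adjacent, and reveal all other spins. The chosen spins are then conditionally independent, in fields of modulus at most $2\beta+K_1$. Revealing information cannot reduce the skill, so
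\begin{equation}
\kappa_{\rm eq}(i,t+n)\le\tanh^n(2\beta+K_1)\;. \label{eqskill}
\end{equation}
In equilibrium, any positive error rate gives a finite forecast horizon.

\subsection{The snapshot as a random-bond model}

Let $f_{\rm N}(p,\epsilon)$ be the quenched pressure of the Ising model on $\LL$ with independent couplings $\pm K_e$, negative with probability $p$ on type 0 and $\epsilon$ on type 1. These parameters lie on the Nishimori line.

\begin{proposition}\label{prop:nishimori}
\textup{(a)} As $t\to\infty$, the entropy density of $Y$ tends to $\log(4\cosh K_0\cosh K_1)-f_{\rm N}(p,\epsilon)$.

\textup{(b)} Let $\tau_v$, $v\in\Z$, be fair signs, independent of each other and of $\sigma,\zeta$. Put $J_e=\tau_e\xi_e$ on type 0 and $J_e=\tau_e\zeta_e$ on type 1. If $s_i(u)=\sigma_a\sigma_b$, then $\kappa_t(i,u)=\E\,|\E[\tau_a\tau_b\mid J]|$.
\end{proposition}

\begin{proof}
The probability of the observed values $Y_e$ on the $N-O(t)$ edges of type 1 inside $[0,N)$ is
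\[
\frac12\sum_{\sigma'}\ \prod_{e\in E_0}\frac{e^{K_0\sigma'_e}}{2\cosh K_0}\ \prod_{e\in E_t}\frac{e^{K_1Y_e\sigma'_e}}{2\cosh K_1}\;,
\]
with vertices and edges restricted to that interval. The substitution $\sigma'=\sigma\nu$ turns the sum into a partition function for $\nu$ with the independent couplings $K_0\xi_e$ and $K_1\zeta_e$. Taking the expected logarithm and cutting the cylinder gives (a).

For (b), the signs $g_v=\tau_v\sigma_v$ are independent of $(\sigma,\zeta)$. We have $J_e=g_e$ on type 0 and $J_e=g_eY_e$ on type 1. Knowing $J$ is thus the same as knowing $Y$ and knowing $g$ up to a global sign. The claim follows from $\tau_a\tau_b=g_ag_bs_i(u)$.
\end{proof}

\subsection{The forecast horizon}

\begin{proposition}\label{prop:order}
Suppose that $4z_0z_1<(1-z_0)(1-z_1)$, or equivalently that $\rho=\rho(z_0,z_1)<1$. Then there is $c=c(p,\epsilon)>0$ such that, for all $t\ge2$ and all $i$,
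\begin{equation}
\kappa_t(i,u)\ge c\qquad\text{for }0\le u\le c\,\rho^{-2t}\;.
\end{equation}
\end{proposition}

\begin{proof}
Since $\kappa_t(i,0)\ge\theta$, we may take $u\ge1$. We use Proposition~\ref{prop:nishimori}(b). Let $B$ be the set of edges with an endpoint within distance $r$ of $a$ or $b$, so that $|B|\le8(2r+1)^2$. We first give the observer the exact values $\tau_e$ for $e\in B$. Let $\mathcal G$ denote this information together with $J$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $\mathcal G$, and put $\nu=\tau\tau'$. Then
\begin{equation}
\E\,\big|\E[\tau_a\tau_b\mid\mathcal G]\big|\ge\E\big(\E[\tau_a\tau_b\mid\mathcal G]^2\big)=1-2\,\Prob(\nu_a\ne\nu_b)\;. \label{replica}
\end{equation}

Consider a block of $2t+2$ consecutive integers not touched by $B$. Given $\tau$, $J$ and the values of $\tau'$ outside the block, the probability that $\nu=1$ on the block is at least a positive constant depending on $t$. Almost surely there are such blocks arbitrarily far out in both directions. No edge jumps over a block, so setting $\nu=1$ beyond two of them creates no new edge with $\nu_e=-1$. Lemma~\ref{lem:cycles}(a) therefore applies. If $\nu_a\ne\nu_b$, there is a dual cycle $\Gamma$ separating $a$ from $b$ on which $\nu_e=-1$. It cannot meet $B$.

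Fix a dual cycle $\Gamma$ disjoint from $B$. Flipping all vertex signs on one side of $\Gamma$ preserves their prior law and changes exactly the edge variables in $\Gamma$. Condition on $\tau$, on $J$, and on $\tau'$ up to this flip. If one of the two candidates for $\tau'$ disagrees with $\tau$ on every edge of $\Gamma$, the other agrees on every edge. By Bayes' rule the odds of the first against the second are
\[
L=\exp\Big(-2\sum_{e\in\Gamma}K_eJ_e\tau_e\Big)\;.
\]
The signs $J_e\tau_e$ are the independent variables $\xi_e$ and $\zeta_e$. Hence
\begin{equation}
\Prob(\nu_e=-1\text{ for all }e\in\Gamma)\le\E\min(1,L)\le\E\sqrt L=\prod_{e\in\Gamma}z_e\;.
\end{equation}

A separating cycle of length $\ell<2t$ cannot wind. By Lemma~\ref{lem:cycles}(b) it lies within distance $\ell/2$ of $a$ or $b$, and it can avoid $B$ only if $\ell>r$. A longer separating cycle crosses one of the at most $2u+1$ edges of type 0 between $a$ and $b$. Lemma~\ref{lem:cycles}(c) gives
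\[
\Prob(\nu_a\ne\nu_b)\le2A\sum_{\ell>r}(\ell+1)^2\rho^\ell+(2u+1)\frac{A\rho^{2t}}{1-\rho}\;.
\]
Choose $r$ large and $c$ small, independently of $t$, so that each term is at most $1/8$. By Eq.~(\ref{replica}) the assisted observer has skill at least $1/2$.

We now withdraw the assistance one edge $e$ at a time. Let $\mathcal H$ be the current information with $\tau_e$ and $J_e$ omitted, and let $\alpha_\pm=\E[\tau_a\tau_b\,1_{\{\tau_e=\pm1\}}\mid\mathcal H]$. With $\tau_e$ known, the skill is $\E(|\alpha_+|+|\alpha_-|)$. With only $J_e$ known, and $q\in\{p,\epsilon\}$ its error probability, the skill is
\[
\E\big(|(1-q)\alpha_++q\alpha_-|+|q\alpha_++(1-q)\alpha_-|\big)\ge(1-2q)\,\E\big(|\alpha_+|+|\alpha_-|\big)\;.
\]
Thus $\kappa_t(i,u)\ge\frac12\min(\theta,1-2\epsilon)^{8(2r+1)^2}$, and it remains to decrease $c$ to this value if necessary.
\end{proof}

For every $p$ the hypothesis holds when $\epsilon$ is small. The next bound shows that the exponent is then nearly optimal.

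\begin{proposition}\label{prop:horizon}
For all $p,\epsilon\in(0,1/2)$, $t\ge2$, $u\ge1$ and $i$,
\begin{equation}
\kappa_t(i,u)\le\exp\left(-\frac{\epsilon\,z_0^{2t}}{\sqrt t}\left\lfloor\frac{u-1}t\right\rfloor\right)\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $j$ be even, and flip the initial spins in $I=[j,j+2t-2]$. A spin at time $t$ is a product of initial spins over an interval with odd endpoints and length $2t\pm1$. Such an interval meets $I$ in an even number of sites unless it contains $I$, and only $[j-1,j+2t-1]$ does. So there is a flip of vertex signs that changes exactly a set $\Gamma_j$ of $2t-1$ edges of type 0 and one edge of type 1.

Let $s_i(u)=\sigma_a\sigma_b$ with $a$ odd, let $n=\lfloor(u-1)/t\rfloor$, and take $j=a+1+2tk$ for $0\le k<n$. The sets $\Gamma_j$ are disjoint. Their edges of type 0 lie between $a$ and $b$, so each of the flips changes the sign of $\tau_a\tau_b$. Reveal $\tau$ up to the group generated by these $n$ flips. Given this and $J$, the flips are independent, and hence
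\[
\kappa_t(i,u)\le\prod_j\E\,\Big|\tanh\sum_{e\in\Gamma_j}K_eJ_e\tau_e\Big|=\Big(1-\sum_x\min\big(Q(x),Q(-x)\big)\Big)^n\;,
\]
where $Q$ is the law of the $2t$ signs $J_e\tau_e$ on one set. There are $2\binom{2t}t\ge4^t/\sqrt t$ patterns $x$ with $t-1$ or $t$ negative signs of type 0. For each of them the minimum is at least $\epsilon\,p^t(1-p)^t$. The sum is therefore at least $\epsilon z_0^{2t}/\sqrt t$.
\end{proof}

By Eq.~(\ref{rho}), $\rho\to z_0$ as $\epsilon\to0$. The horizon is thus exponential in $t$, with a rate between $-2\log\rho$ and $-2\log z_0$, and in the limit of weak noise the rate is
\begin{equation}
\log\frac1{4p(1-p)}\;.
\end{equation}
For strong noise, both forecasts and reconstructions of the past fail away from the echoes.

\begin{proposition}\label{prop:disorder}
Suppose that $(1-2p)^2+(1-2\epsilon)^2\le1$. Then $\kappa_t(i,u)\to0$, uniformly in $i$, whenever $t\to\infty$ and $D_t(u)\to\infty$.
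\end{proposition}

\begin{proof}
We use the information-percolation bound of Polyanskiy and Wu \cite[Theorem 2]{PW}. For independent fair vertex signs, with edge products observed with independent error probabilities $q_e$, it states that $I(\tau_a;\tau_b\mid J)\le\Prob(a\leftrightarrow b)\log2$. The connection refers to independent bond percolation with probabilities $(1-2q_e)^2$. By the global flip symmetry the left side equals $I(\tau_a\tau_b;J)$, which is at least $\kappa^2/2$ by Pinsker's inequality.

By Proposition~\ref{prop:cyl}, $\Prob(a\leftrightarrow b)$ is at most the probability that a vertex of $\LL$ is connected to distance $\min(2D_t(u)-1,t-1)$. It suffices to show that $\LL$ has no infinite cluster, and by monotonicity we may assume that the two bond probabilities add up to 1. Translation by $(0,1)$ maps the dual lattice to $\LL$ and exchanges the types, so the dual process has the same law as the original one. If an infinite cluster existed, both processes would almost surely have exactly one \cite{BK}. Such coexistence is impossible for a translation-invariant FKG measure on a doubly periodic planar graph, by a theorem of Sheffield \cite[Theorem 1.5]{DRT}.
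\end{proof}

\section{Discussion}
\label{sec:disc}

The information that Q2R moves to long distances is invisible in blocks of fixed length, but it does not take an exact measurement to reveal it. It is present in the fourth cumulant of the total magnetisation. It also determines how a large positive fluctuation comes about. Below $m_c$ the system relaxes and builds the fluctuation shortly before it is observed. Above $m_c$ it has remained magnetised all along, at the level given by Eq.~(\ref{plateau}).

The same correlations act as an error-correcting code. To change a single spin at time $t$ one must change about $2t$ initial spins, and the bias of the initial state makes such a change easy to recognise. The chain therefore becomes predictable over longer times as it ages, although locally it looks more and more like the equilibrium state, for which Eq.~(\ref{eqskill}) holds.

Two problems are left open. The first is the exact noise threshold. The skill cannot increase with $\epsilon$, since the observer can add noise. So for each $p$ there is a threshold for an exponential horizon, and Propositions~\ref{prop:order} and~\ref{prop:disorder} show that it is positive and at most $\frac12-\sqrt{p(1-p)}$. On the line $p=\epsilon$ they cover $p\le0.028$ and $p\ge0.147$. We expect the threshold to be the planar Nishimori point, numerically about $0.109$ on this line \cite{HPP}, but we have not proved this. The second is a fluctuation of the opposite sign. The transformation that reverses $\lambda$ in the plane does not close up on the cylinder. The limit $\Lambda$ is unaffected, but the model is frustrated, and Proposition~\ref{prop:history} does not cover this case.

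\begin{thebibliography}{99}

\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, N. Srivastava, Group synchronization on grids. Math. Stat. Learn. 1, 227 (2018).

\bibitem{Baxter} R. J. Baxter, \emph{Exactly Solved Models in Statistical Mechanics}, chapter 7. Academic Press (1982).

\bibitem{BK} R. M. Burton, M. Keane, Density and uniqueness in percolation. Commun. Math. Phys. 121, 501 (1989).

\bibitem{DKLP} E. Dennis, A. Kitaev, A. Landahl, J. Preskill, Topological quantum memory. J. Math. Phys. 43, 4452 (2002).

\bibitem{DRT} H. Duminil-Copin, A. Raoufi, V. Tassion, Sharp phase transition for the random-cluster and Potts models via decision trees. Ann. Math. 189, 75 (2019); arXiv:1705.03104.

\bibitem{EFHR} A. C. D. van Enter, R. Fern\'andez, F. den Hollander, F. Redig, Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. Commun. Math. Phys. 226, 101 (2002).

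\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model}. Springer (2006).

\bibitem{HPP} A. Honecker, M. Picco, P. Pujol, Universality class of the Nishimori point in the 2D $\pm J$ random-bond Ising model. Phys. Rev. Lett. 87, 047201 (2001).

\bibitem{KP} R. Koteck\'y, D. Preiss, Cluster expansion for abstract polymer models. Commun. Math. Phys. 103, 491 (1986).

\bibitem{LO} K. Lindgren, E. Olbrich, The approach towards equilibrium in a reversible Ising dynamics model -- an information-theoretic analysis based on an exact solution. arXiv:1703.10527 (2017).

\bibitem{MW} B. M. McCoy, T. T. Wu, \emph{The Two-Dimensional Ising Model}. Harvard University Press (1973).

\bibitem{Nishimori} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model. Prog. Theor. Phys. 66, 1169 (1981).

\bibitem{Onsager} L. Onsager, Crystal statistics. I. A two-dimensional model with an order-disorder transition. Phys. Rev. 65, 117 (1944).

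\bibitem{PW} Y. Polyanskiy, Y. Wu, Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195 (2018).

\bibitem{RvH} P. Rebeschini, R. van Handel, Phase transitions in nonlinear filtering. Electron. J. Probab. 20, no. 7 (2015).

\bibitem{Turban} L. Turban, One-dimensional Ising model with multispin interactions. arXiv:1605.05199 (2016).

\bibitem{Vichniac} G. Y. Vichniac, Simulating physics with cellular automata. Physica D 10, 96 (1984).

\bibitem{WPG} J. W. P. Wilkinson, T. Prosen, J. P. Garrahan, Exact solution of the Rule 150 reversible cellular automaton. arXiv:2110.15085 (2021).

\bibitem{Yang} C. N. Yang, The spontaneous magnetization of a two-dimensional Ising model. Phys. Rev. 85, 808 (1952).

\end{thebibliography}

\end{document}
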